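# A Short Proof of the Information Guarantee, and a Corrected Time Bound, for Decentralised Information Gathering

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $m$ robots can share $K$ observations by dividing its workspace and letting each robot choose $K/m$ locations greedily. The main theorem of Patten, Fitch and Sukkarieh gives this algorithm an information guarantee of $(1-1/e)/m$ times the optimum, together with a bound on mission time. We prove the information guarantee in full, for normalised monotone submodular objectives, from one telescoping inequality. The same inequality gives the factor $1/(m+1-m/K)$, which for $m\ge2$ is stronger and is the exact worst case. The theorem as a whole cannot be proved, because its time bound is false. We give counterexamples and prove a replacement for convex regions and shortest tours, under the original allowance for deployment time. Under these assumptions we also recover the published bound on sufficiently fine grids.

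## 1 Introduction

Dividing a workspace is one of the simplest ways to coordinate robots that gather information. Each robot solves a small planning problem and needs no messages while doing so. However, robots may duplicate each other's information, and some may be assigned to regions with little to observe. A performance guarantee must account for both losses.

Patten et al. [Patten *et al.*, 2013] state such a guarantee as their Theorem 1. It has two parts, one on information gain and one on mission time. Their argument for the first compares the team with a centralised greedy planner and then invokes the theorem of Nemhauser et al. [Nemhauser *et al.*, 1978]. Their argument for the second invokes the limit theorem for tours through random points [Beardwood *et al.*, 1959].

In this paper we prove the first part by comparing the team directly with the optimum. Each optimal location is charged to the robot whose region contains it, and the charges telescope. The proof takes a few lines, applies to every partition and every normalised monotone submodular objective, and quotes no approximation theorem. It also avoids an intermediate inequality of the original argument that turns out to be false.

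We do not prove the second part as published, since it fails even for four robots in a square. In its place we prove a deterministic bound for convex regions and shortest tours, with the original allowance for deployment. For regions of equal area, its leading travel term decreases as $1/m$. The published rate $1/m^{3/2}$ cannot be guaranteed by any algorithm that visits $K$ distinct locations.

## 2 Related Work

Bounding the optimum by a current value plus marginal gains is the basic step of [Nemhauser *et al.*, 1978], and our treatment of a single robot is their recursion. Charging optimal elements to greedy gains is also familiar from the matroid case [Fisher *et al.*, 1978].

Greedy selection on a partitioned ground set has been studied for large data sets, usually with a second round that merges the local solutions [Mirzasoleiman *et al.*, 2016]. The closest work to our argument is [Mirrokni and Zadimoghaddam, 2015]. It gives approximation factors of order $k/K$ when each part of an arbitrary partition returns $k<K$ items. It also uses the fact that an item left out by greedy selection has marginal value at most the average gain of those selected (Definition 1.2 and Lemma 2.3 there). That fact and the basic step above readily give a factor $1/(m+1)$ in our setting, leaving $m=1$ to the theorem of Nemhauser et al. Our proof is a variation on this idea: charging at every round lets one inequality serve all $m$, and gives the exact constant for $m\ge2$. Related losses arise when each agent chooses one action while seeing only some of the others' choices [Gharesifard and Smith, 2018; Grimsman *et al.*, 2019].

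Worst-case tours in the plane are classically bounded by the strip method [Few, 1955; Supowit *et al.*, 1983]. We use the bound $\sqrt{2ka}+3p/2$ for $k$ points in a region of area $a$ and perimeter $p$, which we recall from [Haimovich and Rinnooy Kan, 1985]. Neither this bound nor its method is ours. We include a complete proof for convex regions.

## 3 Problem Statement

Let $Q\subset\mathbb R^2$ be a compact convex region with area $A>0$ and diameter $D$. The sensing locations form a set $\mathcal C\subset Q$ of $N$ points of a square grid with spacing $\delta$. A team of $m$ robots observes $K<N$ distinct locations, where $k=K/m$ is a positive integer. The value of a set $S\subseteq\mathcal C$ is $F(S)$, and $Z^*$ is a set of $K$ locations with the largest value.

Robots travel at speed $v$ and stop to observe, each spending an average time $s$ per observation. We follow the time accounting of [Patten *et al.*, 2013, Eq. (14)]: the deployment that precedes a robot's tour is assumed to take at most $D/v$, and the tour is a shortest closed tour through its locations. The mission time $T$ is the time at which the last robot finishes.

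For the set $Z$ selected by the algorithm of Section 5, the published theorem asserts that

$$F(Z)\ \ge\ \frac1m\left(1-\frac1e\right)F(Z^*) \tag{I}$$

and

$$T\ \le\ \frac Dv+\frac Km\left(\frac{\beta}{v\delta}\sqrt{\frac{A}{Km}}+s\right)
=\frac1v\left(D+\frac{\beta\sqrt{KA}}{\delta\, m^{3/2}}\right)+ks, \tag{T}$$

where $\beta\approx0.712$ is the planar random-tour constant.

## 4 Information Gathering

Write $F(c\mid S)=F(S\cup\{c\})-F(S)$. As in the original analysis, $F$ is normalised, monotone and submodular:

$$F(\emptyset)=0,\qquad F(c\mid S)\ \ge\ F(c\mid S')\ \ge\ 0\quad\text{for } S\subseteq S'. \tag{1}$$

The main example is the mutual information $F(S)=I(X;z_S)$ between a state $X$ and readings $z_c$ that are conditionally independent given $X$ [Krause and Guestrin, 2005]. For $c\notin S$ we then have

$$F(c\mid S)=I(X;z_c\mid z_S)=H(z_c\mid z_S)-H(z_c\mid X),$$

which is non-negative and cannot increase as $S$ grows.

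Adding the elements of $Z^*$ to any set $S$ one at a time, and applying (1), gives

$$F(Z^*)\ \le\ F(S\cup Z^*)\ \le\ F(S)+\sum_{c\in Z^*}F(c\mid S). \tag{2}$$

## 5 Decentralised Algorithm

Algorithm 1 restates the method of [Patten *et al.*, 2013]. Its regions are Voronoi cells in $Q$, and hence convex. They are balanced so that the square root of a prior density has the same integral over each. A uniform prior therefore gives regions of area $A/m$.

> **Algorithm 1** Partitioned greedy selection
>
> 1. Divide $Q$ into convex regions $q_1,\dots,q_m$ of positive area, and partition $\mathcal C$ into sets $\mathcal C_r\subset q_r$, each with at least $k$ locations.
> 2. Each robot $r$ starts from $S_r^0=\emptyset$. For $t=0,\dots,k-1$, it forms $S_r^{t+1}$ by adding a location $c\in\mathcal C_r\setminus S_r^t$ that maximises $F(c\mid S_r^t)$. Ties are broken arbitrarily.
> 3. In parallel, each robot follows a shortest closed tour through $S_r^k$. The team observes $Z=\bigcup_r S_r^k$.

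**Theorem 1** (Information gain and mission time)**.** *Let $F$ satisfy (1). For every partition of $\mathcal C$ into $m$ sets of at least $k$ locations, the selected set $Z$ satisfies* (I)*, and also*

$$F(Z)\ \ge\ \frac{F(Z^*)}{m+1-1/k}. \tag{3}$$

*If the regions are convex with area at most $a$, then under the time accounting of Section 3,*

$$T\ \le\ \frac{6D+\sqrt{2ka}}{v}+ks. \tag{4}$$

*Proof.* **Information gain.** Let $S^t=\bigcup_rS_r^t$, and let $r(c)$ be the robot that owns location $c$. For $c\in\mathcal C_r$ and $t<k$, submodularity and the greedy rule give

$$F(c\mid S^t)\ \le\ F(c\mid S_r^t)\ \le\ F(S_r^{t+1})-F(S_r^t).$$

(If $c$ has already been chosen, the middle term is zero.) Hence (2) yields

$$F(Z^*)\ \le\ F(S^t)+\sum_{c\in Z^*}\Big[F\big(S_{r(c)}^{t+1}\big)-F\big(S_{r(c)}^t\big)\Big]. \tag{5}$$

Sum over $t=0,\dots,k-1$. The term $F(S^t)$ is zero at $t=0$ and at most $F(Z)$ afterwards. Each of the $K$ brackets telescopes to $F(S^k_{r(c)})\le F(Z)$. Thus

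$$kF(Z^*)\ \le\ (k-1+K)\,F(Z),$$

which is (3). For $m\ge2$ this implies (I), because $\frac1{m+1}\ge\frac{2}{3m}>\frac1m\left(1-\frac1e\right)$.

For $m=1$, inequality (5) says that the gap $g_t=F(Z^*)-F(S^t)$ satisfies $g_t\le K(g_t-g_{t+1})$. Therefore $g_K\le(1-1/K)^Kg_0\le F(Z^*)/e$, which is (I).

**Mission time.** Fix a region $q$, with perimeter $p$, and its $k$ selected locations. Draw horizontal lines at spacing $w=\sqrt{2a/k}$ with a uniformly random offset. Let $\ell$ be their total length inside $q$, and let $d_i$ be the distance from the $i$th location to the nearest line. The mean of $\ell$ is $\operatorname{area}(q)/w$ by Fubini's theorem, and the mean of $d_i$ is $w/4$. We can therefore fix an offset for which

$$\ell+2\sum_{i=1}^kd_i\ \le\ \frac aw+\frac{kw}2\ =\ \sqrt{2ka}. \tag{6}$$

The lines that meet the interior of $q$ cut out disjoint chords, whose endpoints divide the boundary into an even number of arcs. Colour these arcs alternately in two colours, and duplicate those of a colour with total length at most $p/2$. The boundary, the chords and the duplicates form a connected multigraph in which every vertex has degree four. It has an Euler circuit, of length at most $\ell+3p/2$. If there are no chords, take the boundary as the circuit.

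Moving vertically from the $i$th location towards its nearest line, we meet the boundary or a chord within distance $d_i$. Attach this segment to the circuit as an out-and-back detour. By (6), the resulting closed curve visits all $k$ locations and has length at most $\sqrt{2ka}+3p/2$. A shortest tour is no longer.

By Cauchy's formula, the perimeter of a planar convex body is $\pi$ times its mean width, so $3p/2\le3\pi D/2<5D$. Adding $D/v$ for deployment and $ks$ for observations bounds each robot's finishing time by (4). ∎

One may always take $a=A$. With a uniform prior one may take $a=A/m$, and (4) becomes

$$T\ \le\ \frac{6D}v+\frac Km\left(\frac1v\sqrt{\frac{2A}K}+s\right). \tag{7}$$

### 5.1 Analysis

Comparing the right-hand sides of (4) and (T) shows that, under the assumptions of Theorem 1, both parts of the published theorem hold exactly as printed whenever

$$\delta\ \le\ \frac{\beta\sqrt{kA}}{m\left(\sqrt{2ka}+5D\right)}. \tag{8}$$

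Taking $a=A$, this covers all sufficiently fine grids once $Q$, $m$ and $K$ are fixed. For a uniform prior the condition reads

$$\delta\sqrt m\ \le\ \frac{\beta}{\sqrt2+5mD/\sqrt{KA}}.$$

The right-hand side tends to $\beta/\sqrt2$ as $mD/\sqrt{KA}\to0$. Section 6.1 gives counterexamples in this same limit whenever $\delta\sqrt m>\beta$. For uniform priors, the limiting threshold on $\delta\sqrt m$ is thus determined to within a factor $\sqrt2$.

### 5.2 Relation to Dynamic Vehicle Routing

Routing models with independent random demands can use the limit theorem of [Beardwood *et al.*, 1959] to estimate tour lengths. Greedily chosen locations are not independent samples from the prior, and the limit gives no upper bound for a particular finite set. This is why we use a worst-case construction.

Two further steps in the original derivation explain the difference in form between (T) and (7). First, the limit theorem needs a probability density on each region, so the prior must be renormalised there. For a uniform prior this multiplies the estimate by $\sqrt m$. Second, for a density $\phi$ on $Q$, the Cauchy–Schwarz inequality gives $\int_Q\phi^{1/2}\le\sqrt A$, with no factor $1/\delta$. That extra factor makes the truth of (T) depend on the unit of length.

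## 6 Results

We give two constructions that limit any improvement of Theorem 1. Neither is needed for its proof.

### 6.1 Mission time

Distinct locations are at least $\delta$ apart, so a robot that observes $j$ of them travels at least $(j-1)\delta$. The team therefore travels at least $(K-m)\delta$ in total and spends time $Ks$ observing. Averaging over the robots shows that every algorithm, for every objective, needs

$$T\ \ge\ \frac{(k-1)\delta}{v}+ks. \tag{9}$$

For example, take a $100\,\mathrm m\times100\,\mathrm m$ square with $\delta=1\,\mathrm m$, a uniform prior, $K=6400$ and four robots, one in each quadrant. Each robot visits 1600 of its 2500 cell centres, and so travels at least $1599\,\mathrm m$. Bound (T) allows only $100\sqrt2+1000\beta\approx854\,\mathrm m$.

A larger constant in place of $\beta$ does not repair the bound.

**Proposition 2.** *Let $m\ge1$ and $\delta,b>0$ satisfy $\delta\sqrt m>b$. There are a square $Q$ and a multiple $K<N$ of $m$ for which every mission that observes $K$ distinct locations violates* (T) *with $b$ in place of $\beta$.*

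*Proof.* Choose $\theta\in(0,1)$ with $\delta\sqrt{\theta m}>b$. Let $Q$ have side $n\delta$, let $\mathcal C$ be its $n^2$ cell centres, and put $k=\lfloor\theta n^2/m\rfloor$. As $n\to\infty$, the distances in (9) and (T) are respectively

$$(k-1)\delta=\frac{\theta\delta}{m}\,n^2+O(1),\qquad
D+\frac{b\sqrt{KA}}{\delta\, m^{3/2}}=\frac{b\sqrt\theta}{m^{3/2}}\,n^2+O(n).$$

The first leading coefficient is the larger, by the choice of $\theta$. ∎

With a uniform prior these are valid inputs to Algorithm 1, since each convex region of area $A/m$ contains $n^2/m-O(n)\ge k$ locations for large $n$. With $a=A/m$ they satisfy $(k-1)\delta/\sqrt{ka}\to\sqrt\theta$ and $D/\sqrt{ka}\to0$. Since $\theta$ can be arbitrarily close to 1, the coefficient $\sqrt2$ of $\sqrt{ka}$ in (4) cannot be replaced by any number below 1.

### 6.2 Information gain

**Proposition 3.** *For every $m\ge2$ and $k\ge1$, the factor in (3) is the best possible for Algorithm 1, even when $F$ is the mutual information of conditionally independent readings.*

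*Proof.* Take a partition with $|\mathcal C_2|\ge K+k-1$, and a positive integer $h$. Let $X$ consist of independent fair bits, arranged in disjoint blocks $B_1,\dots,B_k$ of $h+1$ bits each and $W_1,\dots,W_{K-1}$ of $h$ bits each. One location $c_0\in\mathcal C_1$ reads all of $B_1,\dots,B_k$. For each of the $K+k-1$ blocks, one location in $\mathcal C_2$ reads that block alone. Every other location returns a constant. The readings are functions of $X$, hence conditionally independent, and $F(S)$ counts the distinct bits read by $S$.

Robot 1 selects $c_0$ and otherwise learns nothing. Robot 2 selects the locations for $B_1,\dots,B_k$. Hence $F(Z)=k(h+1)$. However, $c_0$ and the locations for $W_1,\dots,W_{K-1}$ together read all of $X$. Therefore, as $h\to\infty$,

$$\frac{F(Z)}{F(Z^*)}=\frac{k(h+1)}{k(h+1)+(K-1)h}\ \longrightarrow\ \frac1{m+1-1/k}. \qquad ∎$$

The original proof passes through the claim that the team gains at least $1/m$ of what centralised greedy selection gains [Patten *et al.*, 2013, first line of Eq. (11)]. The construction above refutes this claim. With $m=k=2$ and $h=3$, the team gains 8 bits. Centralised greedy selection takes $c_0$ and then the three $W$ blocks, and gains 17 bits.

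## 7 Conclusion

For normalised monotone submodular objectives, the information guarantee of Patten et al. follows from the single inequality (5). Summing it gives the exact worst-case factor for two or more robots, and iterating it handles one robot. The accompanying time bound is false in general. For convex regions, shortest tours and the original deployment allowance, it can be replaced by (4), and it holds as printed under condition (8).

We have not determined the best leading coefficient in (4), which lies between $1$ and $\sqrt2$. We have also kept the deployment allowance as a modelling assumption. Bounding the deployment time of a particular coverage controller would need a separate analysis.

## References

[Beardwood *et al.*, 1959] J. Beardwood, J. H. Halton, and J. M. Hammersley. The shortest path through many points. *Proc. Cambridge Philos. Soc.*, 55(4):299–327, 1959.

[Few, 1955] L. Few. The shortest path and the shortest road through $n$ points. *Mathematika*, 2:141–144, 1955.

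[Fisher *et al.*, 1978] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions–II. *Math. Program. Study*, 8:73–87, 1978.

[Gharesifard and Smith, 2018] B. Gharesifard and S. L. Smith. Distributed submodular maximization with limited information. *IEEE Trans. Control Netw. Syst.*, 2018. arXiv:1706.04082.

[Grimsman *et al.*, 2019] D. Grimsman, M. S. Ali, J. P. Hespanha, and J. R. Marden. The impact of information in distributed submodular maximization. *IEEE Trans. Control Netw. Syst.*, 2019. arXiv:1807.10639.

[Haimovich and Rinnooy Kan, 1985] M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Math. Oper. Res.*, 10(4):527–542, 1985.

[Krause and Guestrin, 2005] A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. In *Proc. of UAI*, 2005.

[Mirrokni and Zadimoghaddam, 2015] V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. In *Proc. of ACM STOC*, 2015. arXiv:1506.06715.

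[Mirzasoleiman *et al.*, 2016] B. Mirzasoleiman, A. Karbasi, R. Sarkar, and A. Krause. Distributed submodular maximization. *J. Mach. Learn. Res.*, 17, 2016. arXiv:1411.0541.

[Nemhauser *et al.*, 1978] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions–I. *Math. Program.*, 14(1):265–294, 1978.

[Patten *et al.*, 2013] T. Patten, R. Fitch, and S. Sukkarieh. Large-scale near-optimal decentralised information gathering with multiple mobile robots. In *Proc. of Australasian Conference on Robotics and Automation*, 2013.

[Supowit *et al.*, 1983] K. J. Supowit, E. M. Reingold, and D. A. Plaisted. The traveling salesman problem and minimum matching in the unit square. *SIAM J. Comput.*, 12(1), 1983.
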